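# Five missing upper bounds make greedy ordering NP-complete

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $A$ be a (0,1)-matrix. Hoffman, Kolen and Sakarovitch decide in polynomial time whether the rows of $A$ can be ordered so that the greedy algorithm solves $\max\{by \mid yA\le c,\ 0\le y\le d\}$ for all $c\ge0$, $d\ge0$ and all nonincreasing $b\ge 0$. We show that this question becomes NP-complete when the upper bounds of just five specified variables are omitted. It remains NP-complete for every larger fixed number of omitted bounds, and when all bounds are omitted. With one bound omitted we solve it in polynomial time. The cases of two, three and four omitted bounds are left open. The proofs use a formula for the worst-case ratio of the greedy algorithm in a given order, which shows that this ratio is always an integer.

KEY WORDS & PHRASES: *greedy algorithm, totally-balanced matrices, row orderings, NP-completeness*

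## 1. INTRODUCTION

Let $A=(a_{ij})$ be an $n\times m$ (0,1)-matrix without zero rows, and let $U$ be a set of its rows. The rows in $U$ are called *free* and the others *bounded*. We consider the problem

$$
\text{(D)}\qquad
\begin{aligned}
\max\ &\sum_{i=1}^n b_iy_i\\
\text{s.t. }&\sum_{i=1}^n y_ia_{ij}\le c_j, && j=1,\dots,m,\\
&y_i\le d_i, && i\notin U,\\
&y_i\ge0, && i=1,\dots,n.
\end{aligned}
$$

Given an ordering of the rows, the *greedy algorithm* starts at $y=0$ and raises each variable in turn as far as the constraints allow. The ordering is *greedy* if the result is optimal for all $c\ge0$, all $d\ge0$ and all $b\ge0$ that are nonincreasing along the ordering.

HOFFMAN, KOLEN & SAKAROVITCH [9] settled the case $U=\emptyset$. A greedy ordering then exists exactly when $A$ is *totally balanced*, that is, when no submatrix is the incidence matrix of a cycle of length at least three. Their transformation algorithm finds such an ordering in polynomial time. In their location model the rows are clients, and $d_i$ is the penalty for leaving client $i$ unserved. A free row is a client who has to be served.

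Freeing a row preserves the existing greedy orderings, and it may create new ones.

**EXAMPLE 1.1.** The matrix

$$
\begin{bmatrix}1&1&0&0\\1&0&1&0\\0&0&1&1\\0&1&0&1\end{bmatrix}
$$

is the incidence matrix of a cycle, so it has no greedy ordering when $U=\emptyset$. If the third row is free, the displayed ordering is greedy (see Example 3.2). □

It is natural to ask for a transformation algorithm that also finds these additional orderings. Our main result, proved in Section 4, is that deciding whether a greedy ordering exists is NP-complete already for $|U|=5$. Thus, unless P = NP, the algorithm of [9] has no polynomial-time extension even to problems in which all but five variables keep their bounds. In Section 3 we give such an extension for $|U|=1$. Both results rest on Section 2, where we determine the worst-case ratio of the greedy algorithm for any $A$, $U$ and ordering.

Totally-balanced matrices were also characterized by ANSTEE & FARBER [4]. Faster ordering algorithms, which cover the case $U=\emptyset$, are due to LUBIW [10], PAIGE & TARJAN [11] and SPINRAD [12]. The closest earlier work is that of FAIGLE, KERN & PEIS [6], who characterize the (0,1)-matrices that are greedy in a *given* order when there are no upper bounds. An upper bound is a unit column, so our Corollary 2.4 is a version of their characterization, and we do not claim it as new. FAIGLE, HOFFMAN & KERN [5] keep all bounds, allow arbitrary nonnegative entries, and show that detecting their forbidden submatrices is NP-complete. In our problem a given ordering is easy to test, and the difficulty lies in finding one. By contrast, for transportation problems with one fixed objective, suitable orderings can be found in polynomial time when they exist (ALON et al. [3]; see also ADLER, HOFFMAN & SHAMIR [2]).

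## 2. THE WORST-CASE RATIO

We identify a row with the set of columns in which it has a one; equal rows are still regarded as distinct. The *ratio* of an ordering is the least $\rho\ge1$ such that the optimum of (D) is at most $\rho$ times the greedy value, for all $c,d\ge0$ and all nonincreasing $b\ge0$.

A *fork of size* $s\ge2$ consists of a row $i$, its *center*, rows $j_1,\dots,j_s$, its *leaves*, and distinct columns $u_1,\dots,u_s\in i$ such that

$$j_a\cap\{u_1,\dots,u_s\}=\{u_a\},\qquad a=1,\dots,s.$$

Put $J=j_1\cup\dots\cup j_s$. The fork is *open* in an ordering if both of the following hold.

- **(F1)** The center precedes the leaves and every other free row contained in $i\cup J$.
- **(F2)** No free row contained in $J\setminus\{u_1,\dots,u_s\}$ precedes the last leaf.

Fix an ordering, and let $\sigma$ be the largest size of an open fork, with $\sigma=1$ if there is none.

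For the next two lemmas we may assume that all rows are free. To see this, give each bounded row $i$ a new column of capacity $d_i$ that lies in no other row, and declare $i$ free. Problem (D) is unchanged. A new column cannot be one of the columns $u_a$ of a fork, and a formerly bounded row is not contained in any union of other rows. So the open forks are unchanged as well.

**LEMMA 2.1.** *The ratio is at least $\sigma$.*

**PROOF.** Take an open fork of size $s$. Let $c$ be the sum of the incidence vectors of $j_1,\dots,j_s$ and $i\setminus J$. Let $b$ be 1 up to and including the last leaf, and 0 afterwards. Giving each leaf the value 1 is feasible and yields $s$.

By (F1) the greedy algorithm gives 0 to all rows before $i$. It then sets $y_i=1$, which exhausts $u_1,\dots,u_s$ and all columns of $i\setminus J$. Any later row with a positive value lies in $J\setminus\{u_1,\dots,u_s\}$, and by (F2) its objective coefficient is 0. Hence the greedy value is 1. □

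The converse uses the primal-dual method with reverse deletion (see GOEMANS & WILLIAMSON [8]). For two columns, its last step is the argument behind the coexclusive elements of ABDI, CORNUÉJOLS & PASHKOVICH [1].

**LEMMA 2.2.** *The ratio is at most $\sigma$.*

**PROOF.** The greedy solution does not depend on $b$, and $b$ is a nonnegative combination of vectors $(1,\dots,1,0,\dots,0)$. It is enough to treat one such vector. Deleting a final segment of the rows changes no earlier greedy value and creates no open fork. We may therefore assume $b=(1,\dots,1)$.

Let $g(c)$ be the greedy value. A *cover* is a set of columns meeting every row. For every cover $B$ the optimum is at most $c(B)=\sum_{u\in B}c_u$. We construct a cover with $c(B)\le\sigma g(c)$, by induction on the number of rows contained in $X=\{u\mid c_u>0\}$. If there is no such row, the complement of $X$ will do.

Otherwise let $i$ be the first row contained in $X$, and put $\delta=\min_{u\in i}c_u$. Obtain $c'$ from $c$ by subtracting $\delta$ on the columns of $i$. Then $g(c)=\delta+g(c')$, and by induction there is a cover $B'$ with $c'(B')\le\sigma g(c')$. Let $B_0$ be a minimal subset of $B'\cap X$ meeting all rows contained in $X$. Together with the complement of $X$ it forms a cover $B$, and

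$$c(B)=c'(B_0)+\delta\,|B_0\cap i|\le\sigma g(c')+\delta\,|B_0\cap i|.$$

It remains to show that $|B_0\cap i|\le\sigma$. Suppose $B_0\cap i=\{u_1,\dots,u_s\}$ with $s\ge2$. By minimality there are rows $j_a\subseteq X$ with $j_a\cap B_0=\{u_a\}$. They are the leaves of a fork with center $i$. Condition (F1) holds by the choice of $i$. Condition (F2) holds because $J\setminus\{u_1,\dots,u_s\}$ is a subset of $X$ that misses $B_0$, and so contains no row. Hence $s\le\sigma$. □

The two lemmas give the following theorem.

**THEOREM 2.3.** *The ratio of an ordering is the largest size of an open fork, or 1 if there is no open fork.* □

Any two leaves of an open fork form an open fork with the same center.

**COROLLARY 2.4.** *An ordering is greedy if and only if it has no open fork of size two. This can be tested in polynomial time.* □

From now on all forks have size two. We write $(i;j,k)$ for a fork with center $i$, and we denote its columns by $u\in(i\cap j)\setminus k$ and $u'\in(i\cap k)\setminus j$.

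## 3. THE TRANSFORMATION FOR ONE FREE ROW

In this section $U=\{f\}$. We first dispose of the bounded rows that contain $f$. Deleting them preserves a greedy ordering, since their upper bounds may be set to 0. Conversely, they can be appended to any greedy ordering of the other rows. The greedy algorithm then gives them the value 0, and in any feasible solution their values can be transferred to $f$ without loss. So we assume that no bounded row contains $f$.

Fix a column $x\in f$. Call a row $k$ *marked* if $x\notin k$ and there is a fork $(i;j,k)$ with

$$\text{(3.1)}\qquad f\subseteq(j\cup k)\setminus\{u,u'\},\qquad i\cap f\subseteq j\cap k.$$

Call a fork *excused* if it satisfies (3.1) and has a marked leaf. Given a list of rows, an unlisted row $i$ is *ready* if

1. $i$ is unmarked or $f$ is listed, and
2. every fork with center $i$ is excused or has a listed leaf.

**ALGORITHM F**

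```
for each column x of f
do  determine the marked rows and start with an empty list;
    while some row is ready do append one such row to the list od;
    if all rows are listed then output the list and stop fi
od;
report that there is no greedy ordering
```

**EXAMPLE 3.2.** In Example 1.1 we have $f=\{3,4\}$. For $x=3$ the only marked row is $\{2,4\}$, and the only excused fork has center $\{1,2\}$. The algorithm lists the rows in the displayed order. □

Every output is greedy. Indeed, if the center of a fork precedes both leaves, then the fork is excused. Its marked leaf follows $f$, so (F2) fails.

For the converse, fix a greedy ordering. Since $f$ is the only free row, Corollary 2.4 gives:

(3.3) If $f$ is the center or a leaf of a fork, then some leaf precedes the center.

In particular, the sets $j\cap f$, for $j$ following $f$, form a chain of proper subsets of $f$. Choose $x\in f$ outside all of them. The next two properties refer to this ordering and this column.

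**PROPERTY 3.4.** *A fork whose center precedes both leaves is excused.*

**PROOF.** Let $(i;j,k)$ be such a fork. If $f$ precedes $i$, then $x\notin i\cup j\cup k$. So (F1) holds in every case, and (F2) must fail. Thus $f\subseteq(j\cup k)\setminus\{u,u'\}$, and some leaf, say $k$, follows $f$.

Now $x\notin k$, so $x\in j$. Hence $j$, and therefore $i$, precedes $f$. A column of $(i\cap f)\setminus j$ would give a fork $(i;j,f)$ contradicting (3.3), and the same holds for $k$. So (3.1) holds and $k$ is marked. □

**PROPERTY 3.5.** *Every marked row follows $f$.*

**PROOF.** Let $k$ be marked because of the fork $(i;j,k)$. By (3.1) these three rows differ from $f$, so none of them contains $f$. Choose $a\in f\setminus k$ and $a'\in f\setminus j$. By (3.1) we have $a\in j\setminus i$ and $a'\in k\setminus i$. Hence $(j;i,f)$, $(k;i,f)$ and $(f;j,k)$ are forks.

By (3.3), the first of the rows $i,j,k,f$ is $i$. So $(i;j,k)$ satisfies (F1), and one of its leaves must follow $f$. Since $x\in j$, this leaf is $k$. □

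**THEOREM 3.6.** *If $|U|=1$, one can find a greedy ordering, or establish that there is none, in polynomial time.*

**PROOF.** Algorithm F runs in polynomial time, since there are $O(n^3m^2)$ forks. We have seen that its outputs are greedy. If a greedy ordering exists, consider the iteration for the column $x$ chosen above. By Properties 3.4 and 3.5, the first unlisted row of that ordering is always ready. So this iteration lists all rows. □

## 4. THE REDUCTION FOR FIVE FREE ROWS

The construction starts from the observation that two free rows can close each other's forks.

**EXAMPLE 4.1.** Take any (0,1)-matrix with $n$ bounded rows. Add columns $(i,1)$ and $(i,2)$ for $i=1,\dots,n$, and give row $i$ all new columns except these two. Add the free rows $f_\nu=\{(1,\nu),\dots,(n,\nu)\}$, $\nu=1,2$, and place them first. The union of any two old rows contains both $f_1$ and $f_2$. A fork with center $f_1$ therefore fails (F2), and all other forks fail (F1). The ordering is greedy, whatever the original matrix was. □

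We shall apply this device selectively. The reduction is from the following problem.

(4.2) Given a set $V$ partitioned into triples, and a set $E$ of pairs of elements of $V$, is there a set $S\subseteq V$ that meets every triple and contains no pair of $E$?

This problem is NP-complete. For an instance of 3-SATISFIABILITY (see GAREY & JOHNSON [7]), let $V$ be the set of occurrences of literals, let the triples be the clauses, and let $E$ consist of the complementary pairs.

*The bounded rows.* Order each triple and each pair arbitrarily. We take

- a row $\ell(v)$ for each $v\in V$;
- rows $p_1,\dots,p_6$ for each triple $T=(v_1,v_2,v_3)$;
- rows $h_1,h_2,q_1,q_2,q_3$ for each pair $e=(v_1,v_2)\in E$;
- three further rows $r,z_1,z_2$.

We suppress the dependence on $T$ and $e$ in the notation. The rows $\ell$ and $p$ are *positive*, and the rows $h$ and $q$ are *negative*. Let $G$ be the graph on the bounded rows shown in Figure 4.3. The row $r$ is common to all pairs, and $z_1,z_2$ are isolated.

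```
l(v1) -- p1 -- p2 -- p3 -- p4 -- p5 -- p6 -- l(v3)     for each triple
               |
             l(v2)

   h2 -- q1 -- q2 -- q3 -- r                           for each pair
               |
               h1
```

Figure 4.3. The graph $G$.

*The free rows.* Let $\Lambda$ be a set of *labels* consisting of the elements of $V$, three symbols $T_1,T_2,T_3$ for each triple $T$, three symbols $e_1,e_2,e_3$ for each pair $e$, and two symbols $o_1,o_2$. The five free rows are the pairwise disjoint sets

$$f_\nu=\Lambda\times\{\nu\}\quad(\nu=1,2,3,4),\qquad w=\{1,2,3,4,5\}.$$

*The columns.* There are three kinds of columns: the *label columns*, which make up $f_1,\dots,f_4$; the five columns of $w$; and one *edge column* for each edge of $G$. An edge column lies in the two ends of its edge and in no other row.

Table 4.4 assigns to each bounded row its columns in $w$ and three nonempty sets $\alpha,\beta,\gamma\subseteq\Lambda$. Its label columns are

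$$\big((\Lambda\setminus\alpha)\times\{1,2\}\big)\ \cup\ \big((\Lambda\setminus\beta)\times\{3\}\big)\ \cup\ \big((\Lambda\setminus\gamma)\times\{4\}\big).$$

| row | $\alpha$ | $\beta$ | $\gamma$ | columns in $w$ |
|---|---|---|---|---|
| $\ell(v)$ | $\Lambda$ | $\{v\}$ | $\{v\}$ | 1, 2, 3 |
| $p_1$ | $\{T_1\}$ | $\Lambda$ | $\Lambda$ | 1, 2, 3 |
| $p_2$ | $\{T_1,T_2\}$ | $\Lambda$ | $\Lambda$ | 1, 2, 3 |
| $p_3$ | $\{T_2\}$ | $\{T_1\}$ | $\{T_1\}$ | 1, 2, 3 |
| $p_4$ | $\Lambda$ | $\{T_1\}$ | $\{T_1\}$ | 1, 2, 3 |
| $p_5$ | $\Lambda$ | $\Lambda$ | $\Lambda$ | 1, 2, 3 |
| $p_6$ | $\{T_3\}$ | $\Lambda$ | $\Lambda$ | 1, 2, 3 |
| $h_1$ | $\{e_1\}$ | $\{e_1,e_2,v_1\}$ | $\{e_1,e_2\}$ | 4, 5 |
| $h_2$ | $\{e_2\}$ | $\{e_1,e_2,v_2\}$ | $\{e_1,e_2\}$ | 4, 5 |
| $q_1$ | $\{e_1,e_2,e_3\}$ | $\{e_1\}$ | $\{e_1\}$ | 4, 5 |
| $q_2$ | $\{e_1,e_2,e_3\}$ | $\{e_1,e_2\}$ | $\{e_1,e_2\}$ | 4, 5 |
| $q_3$ | $\{e_3\}$ | $\{e_2\}$ | $\{e_2\}$ | 4, 5 |
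| $r$ | $\Lambda$ | $\Lambda$ | $\Lambda$ | 1, 4, 5 |
| $z_1$ | $\{o_1\}$ | $\{o_1,o_2\}$ | $\{o_1\}$ | 1, 2, 4 |
| $z_2$ | $\{o_1\}$ | $\{o_1,o_2\}$ | $\{o_2\}$ | 1, 3, 5 |

Table 4.4. The bounded rows.

This completes the construction, which takes polynomial time.

A union of bounded rows contains $f_1$, or equivalently $f_2$, exactly when their $\alpha$-sets have empty intersection. The same holds for $f_3$ and the $\beta$-sets, and for $f_4$ and the $\gamma$-sets. Say that two bounded rows *clash* if their $\alpha$-sets are disjoint or their $\gamma$-sets are disjoint. Call them *rivals* if their $\gamma$-sets are disjoint, while their $\alpha$-sets meet and their $\beta$-sets meet.

**PROPERTY 4.5.**

(a) *Any two $\alpha$-sets are nested or disjoint, and so are any two $\gamma$-sets. If the $\alpha$-sets of two rows meet, their $\beta$-sets are nested or disjoint. Every bounded row has $\gamma\subseteq\beta$.*

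(b) *The pairs of rivals are $\{z_1,z_2\}$ and, for each $e=(v_1,v_2)$, the pairs $\{h_1,\ell(v_1)\}$ and $\{h_2,\ell(v_2)\}$. The free rows contained in the union of two rivals are exactly $f_4$ and $w$.*

(c) *Among the bounded rows other than $r$ and the rows $p_5$, any two with different columns in $w$ clash.*

(d) *If two bounded rows share a label column, do not clash and are not adjacent in $G$, then they are $h_1,q_1$ or $h_2,q_2$ for one pair $e$. A label column of $h_1$ or $h_2$ lies in both or in neither of the rows $q_1,q_2$ of the same pair.*

**PROOF.** The statements about $\alpha$ and $\gamma$ in (a) are read from the table. Only the rows $h_1,h_2,q_2,z_1,z_2$ have a $\beta$-set that is neither $\Lambda$ nor a singleton. If two of these have intersecting $\alpha$-sets, they are $h_a,q_2$ for one pair $e$, or they are $z_1,z_2$. In both cases the $\beta$-sets are nested.

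For (b), one of two rivals must have $\beta\ne\gamma$, so it is a row $h_a$ or $z_a$. The single label in $\beta\setminus\gamma$ then identifies the other. The last column of the table shows that their union contains $w$.

For (c), consider four groups: the positive rows other than the rows $p_5$, the negative rows, $z_1$ alone, and $z_2$ alone. The rows $\ell(v)$ and $p_4$ clash with the other groups through $\gamma$, and $z_1$ clashes with $z_2$ through $\gamma$. In all remaining cases, rows of different groups have disjoint $\alpha$-sets.

For (d), the two rows have intersecting $\alpha$-sets both different from $\Lambda$, or intersecting $\gamma$-sets both different from $\Lambda$. As they do not clash, they belong to one triple or one pair, and they are

$$p_1p_2,\quad p_2p_3,\quad p_3p_4,\quad h_1q_1,\quad h_1q_2,\quad h_2q_1,\quad h_2q_2,\quad q_1q_2\quad\text{or}\quad q_2q_3 .$$

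All of these except $h_1q_1$ and $h_2q_2$ are edges of $G$. Finally, $q_1$ and $q_2$ have the same $\alpha$-set, and their $\beta$- and $\gamma$-sets are contained in those of $h_1$ and of $h_2$. This gives the last assertion. □

In a given ordering, call a bounded row *early* if it precedes $w$, and *late* otherwise. The early rows $\ell(v)$ will represent the set $S$.

**PROPERTY 4.6.** *In a greedy ordering two rivals are never both early.*

**PROOF.** Suppose the rivals $j,k$ are early, and consider the first of the rows $j,k,f_4$. It precedes $w$.

If it is $f_4$, take a fork $(f_4;j,k)$. One exists because the $\gamma$-sets of $j$ and $k$ are nonempty and disjoint. By Property 4.5(b), the only other free row in the union is $w$, which follows both leaves. So the fork is open.

If it is $j$, take a fork $(j;f_4,w)$. One exists because $j$ meets both of the disjoint rows $f_4,w$. The union lies in $j\cup k$, so it contains no free row besides the two leaves. Again the fork is open. The case of $k$ is symmetric. □

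**PROPERTY 4.7.** *Consider a fork that involves none of $f_1,\dots,f_4$ and no two clashing rows. Suppose that $w$ is one of its three rows or is not contained in their union. Then in a greedy ordering some leaf precedes the center.*

**PROOF.** By Property 4.5(a), the $\alpha$-sets of its bounded rows form a chain and so have a common label. The same holds for the $\gamma$-sets, and hence the $\beta$-sets have a common label too. Thus the union contains no free row that is not a row of the fork. If the center came first, the fork would be open. □

Property 4.7 applies to every path $j,i,k$ of $G$ without a clash. Its two edge columns make $(i;j,k)$ a fork, and its union misses column 2 or column 4 of $w$.

**LEMMA 4.8.** *If there is a greedy ordering, then (4.2) has a solution.*

**PROOF.** Let $S=\{v\mid\ell(v)\text{ is early}\}$. By Property 4.6 one of $z_1,z_2$ is late; call it $z$. The set $z\cap w$ is incomparable with both $\{1,2,3\}$ and $\{1,4,5\}$. So $(w;p_5,z)$ and $(w;r,z)$ are forks. By Property 4.7, the row $r$ and all rows $p_5$ are early.

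Consider a triple. None of the forks

$$(p_5;p_4,p_6),\quad (p_6;\ell(v_3),p_5),\quad (p_4;p_3,p_5),$$
$$(p_3;p_2,p_4),\quad (p_2;p_1,\ell(v_2)),\quad (p_1;\ell(v_1),p_2)$$

contains a clash, so Property 4.7 applies to each. By the first, $p_6$ or $p_4$ precedes $p_5$. If $p_6$ does, then $\ell(v_3)$ precedes $p_6$. If $p_4$ does, then $p_3$ precedes $p_4$, and $p_2$ precedes $p_3$. In that case either $\ell(v_2)$ precedes $p_2$, or $p_1$ precedes $p_2$ and $\ell(v_1)$ precedes $p_1$. Hence $S$ meets the triple.

Consider a pair $e=(v_1,v_2)$. The edge column of $rq_3$ and column 1 of $w$ give a fork $(r;q_3,w)$. As $r$ is early, Property 4.7 shows that $q_3$ precedes $r$. The forks

$$(q_3;q_2,r),\qquad(q_2;h_1,q_1),\qquad(q_1;h_2,q_2)$$

contain no clash. So $q_2$ precedes $q_3$, and either $h_1$ precedes $q_2$, or $q_1$ precedes $q_2$ and $h_2$ precedes $q_1$. Thus some $h_a$ is early. Its rival $\ell(v_a)$ is late by Property 4.6, so $S$ does not contain $e$. □

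For the converse, let $S$ solve (4.2). For each triple choose an element $v\in S$ in it, and take the path of $G$ from $\ell(v)$ to $p_5$. For each pair choose an element $v_a\notin S$ in it, and take the path from $h_a$ to $q_3$. Order the rows as follows:

(4.9) first $f_1,f_2,f_3,f_4$; then the chosen paths, one after another, each in the stated direction; then $r$; then $w$; then the remaining rows in any order.

No two rivals are both early in this ordering, and $r$ and all rows $p_5$ are early.

**EXAMPLE 4.10.** One triple $(v_1,v_2,v_3)$ and one pair $(v_1,v_2)$ give a matrix with 22 rows. For $S=\{v_2\}$ the ordering begins

$$f_1,f_2,f_3,f_4,\quad \ell(v_2),p_2,p_3,p_4,p_5,\quad h_1,q_2,q_3,\quad r,w.$$

The row $p_2$ precedes both $p_1$ and $p_3$. These two rows clash, however, so the fork $(p_2;p_1,p_3)$ fails (F1). □

**LEMMA 4.11.** *The ordering (4.9) is greedy.*

**PROOF.** Suppose that $(i;j,k)$ is an open fork, with columns $u,u'$.

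*Case 1: $i$ is one of $f_1,\dots,f_4$.* The free rows are pairwise disjoint, so $j$ and $k$ are bounded, and every free row other than $i$ avoids $u,u'$. By (F2), $j\cup k$ contains none of $f_1,\dots,f_4$ except possibly $i$. In particular it does not contain both $f_1$ and $f_2$, so the $\alpha$-sets of $j,k$ meet. They are therefore nested. Since $j\cap i$ and $k\cap i$ are incomparable, $i$ is neither $f_1$ nor $f_2$.

If $i=f_3$, the $\beta$-sets of $j,k$ are incomparable, hence disjoint by Property 4.5(a). Then the $\gamma$-sets are disjoint and $f_4\subseteq j\cup k$, a contradiction.

If $i=f_4$, the $\gamma$-sets are incomparable, hence disjoint. The $\beta$-sets meet, because $f_3\not\subseteq j\cup k$. So $j$ and $k$ are rivals. Then $w\subseteq(j\cup k)\setminus\{u,u'\}$ and one of $j,k$ is late, which contradicts (F2).

In the remaining cases $f_1,\dots,f_4$ precede $i$. So they are not leaves, and by (F1) no two rows of the fork clash.

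*Case 2: $i=w$ or $i=r$.* We have $u,u'\in w$. For $i=r$ this holds because $r$ has no label columns and all its neighbors in $G$ precede it. So neither leaf is $w$, and both leaves are late. By Property 4.5(c) they have the same columns in $w$, contradicting $u\in j\setminus k$.

*Case 3: $i$ lies on a chosen path.* We first show that $u,u'\notin w$. By symmetry, suppose $u\in w$. Then $k$ does not contain $i\cap w$.

- If $i$ is negative, then $k$ is not $w$, not $r$ and not negative. By Property 4.5(c) it is a row $p_5$. But such a row is disjoint from $i$, whereas $u'\in i\cap k$.
- If $i$ is positive, then $k$ is neither positive nor $w$. By Property 4.5(c), $k=r$ or $i$ is a row $p_5$, so $i$ and $k$ share no label column. They are not adjacent in $G$ either. Hence $u'\in w$, and so $j$ is also neither positive nor $w$. The negative rows, $r$, $z_1$ and $z_2$ meet $i\cap w=\{1,2,3\}$ in $\emptyset$, $\{1\}$, $\{1,2\}$ and $\{1,3\}$ respectively. Only the last two of these sets are incomparable. So $\{j,k\}=\{z_1,z_2\}$, but these rows clash.

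Thus $u,u'\notin w$. In particular both leaves are bounded.

Next we show that both leaves are adjacent to $i$ in $G$. By symmetry, suppose $j$ is not. Then $u$ is a label column, and Property 4.5(d) gives $\{i,j\}=\{h_a,q_a\}$ for some pair $e$ and some $a\in\{1,2\}$. The row $k$ shares an edge column or a label column with $i$, so by the same property it also belongs to $e$. It does not clash with $h_a$, so it is the other one of $q_1,q_2$. The last part of Property 4.5(d) now gives $u\in k$, a contradiction.

So $i$ precedes two of its neighbors in $G$. The first row of a chosen path has degree one, and every other row on it follows its predecessor on the path. Hence $i$ has degree three, and its leaves are its two neighbors other than that predecessor. If $i=p_2$, one leaf is $p_3$, which clashes with both $p_1$ and $\ell(v_2)$. If $i=q_2$, one leaf is $q_3$, which clashes with both $h_1$ and $q_1$. In either case the leaves clash, a contradiction.

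There is no open fork, and Corollary 2.4 applies. □

**THEOREM 4.12.** *For every fixed $t\ge5$ it is NP-complete to decide whether a (0,1)-matrix with $t$ specified free rows has a greedy ordering. The problem is also NP-complete when all rows are free.*

**PROOF.** Membership in NP follows from Corollary 2.4. Lemmas 4.8 and 4.11 prove hardness for $t=5$. For larger $t$, add $t-5$ free rows, each consisting of one new column. They belong to no fork and lie in no union of other rows, so they do not affect the answer. To make all rows free, replace the upper bounds by unit columns, as in Section 2. □

We close with two remarks. First, Theorem 4.12 does not depend on asking for exact optimality or on allowing large data. By the proof of Lemma 2.1, an ordering that is not greedy obtains at most half the optimum on some instance in which $b$ and $d$ are (0,1)-vectors and $c$ has entries 0, 1, 2. With five free rows it is therefore already NP-complete to decide whether some ordering guarantees a ratio below 2 on such data.

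Second, unless P = NP, the largest $t$ for which the ordering problem with $t$ free rows is polynomially solvable lies between one and four, by Theorems 3.6 and 4.12. We have not determined its exact value.
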